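\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assume}{Assumption}

\title{A Dichotomy for Two-Stage Robust Linear Optimization Problems with Random Recourse and Polyhedral Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when random recourse can be handled exactly by the methods available for fixed recourse. We consider two-stage robust linear problems whose coefficients depend on independent copies of a fixed rational polytope of matrices, and whose first-stage decisions lie in a polytope. The answer depends only on whether a rank-one linear functional exposes an edge of the matrix polytope whose direction has rank at least two. If none does, every instance is equivalent to a fixed-recourse problem and to a copositive program of polynomial size. Feasibility is then coNP-complete, and it is polynomial-time solvable for a bounded number of copies. Otherwise, feasibility is coNP-hard with one copy and complete for the universal theory of the reals with many. In that case every closed convex semialgebraic set is the feasible region of an instance with real data, and some instance has no exact copositive or completely positive reformulation over polyhedral cones, of any size. Interval uncertainty belongs to the first class, but one budget constraint produces the last three phenomena. The hardness and nonexistence results extend to data-driven distributionally robust problems with complete recourse. For such problems with polyhedral support and bounded optimal primal and dual recourse solutions, a copositive program of size polynomial in the input and in $\log(1/\eta)$ still attains accuracy $\eta$, without decision rules.
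\end{abstract}

\section{Introduction}

In two-stage optimization, part of the decision is postponed until the uncertain parameters have been observed. A problem has \emph{fixed recourse} if the coefficients of the postponed decisions are deterministic. Robust linear problems of this kind are well understood when the uncertainty set is a polytope. Their feasible first-stage decisions form a polyhedron, and feasibility is coNP-complete \cite{PKGH}. Under mild conditions they also have exact copositive reformulations of polynomial size, as do their counterparts over Wasserstein balls \cite{HK,XB}. When yields, returns or loss factors multiply the postponed decisions, the problem has \emph{random recourse}, and this theory no longer applies.

The usual remedy is to restrict the recourse policy. Xu and Hanasusanto \cite{XH} derive copositive programs for linear decision rules. Fan and Hanasusanto \cite{FH} develop piecewise decision rules for data-driven distributionally robust optimization (DRO). These programs are exact for the restricted problem only. Their work leaves a basic question open: is the restriction necessary, or does random recourse also have exact reformulations? The known NP-hardness results \cite{BGGN} do not decide this, since fixed-recourse problems and copositive programs are hard as well.

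We answer the question for every polytope of uncertain matrices. We call such a polytope $\U$ a \emph{block}, and we study all robust problems that can be assembled from independent copies of $\U$ and deterministic linear constraints. The block is \emph{wild} if some functional $M\mapsto\pi^\top Mu$ exposes an edge of $\U$ whose direction has rank at least two. It is \emph{tame} otherwise. The following table summarizes the dichotomy for a fixed rational block with at least two points and a polytope of first-stage decisions.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Tame block & Wild block\\
\midrule
Feasibility, one copy & polynomial time & coNP-hard\\
Feasibility, many copies & coNP-complete & $\forall\RR$-complete\\
Feasible regions (real data) & polyhedra & all closed convex semialgebraic sets\\
Exact copositive program & always, of & for some instance, none of\\
\quad over polyhedral cones & \quad polynomial size & \quad any size\\
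\bottomrule
\end{tabular}
\end{center}

\noindent The last two rows need no complexity assumption. Our contributions are the following.
\begin{enumerate}
\item We show that random recourse built from a tame block can be removed exactly in polynomial time (Theorem~\ref{thm:tame}). This covers parameters that vary in independent intervals and enter through rank-one matrices.
\item We show that every wild block simulates multiplication exactly. This gives the hardness and universality statements in the table (Theorem~\ref{thm:wild}) and rules out exact copositive reformulations over polyhedral cones (Theorem~\ref{thm:nocop}). There is no intermediate type of polyhedral block.
\item We show that adding one budget constraint \cite{BS} to interval uncertainty causes $\forall\RR$-completeness, universality and the loss of such reformulations (Theorem~\ref{thm:budget}). Each parameter needs to occur in only one product.
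\item We transfer the hardness and nonexistence results to the DRO model of \cite{FH}, even with complete recourse and bounded optimal recourse solutions (Theorem~\ref{thm:dro}). For polyhedral supports and bounded optimal primal and dual recourse solutions, we give a conservative copositive program whose size is polynomial in the input and in the number of digits of accuracy (Theorem~\ref{thm:approx}).
\end{enumerate}

The closest precursors of the tame case come from interval analysis. Oettli and Prager \cite{OP} describe the solutions of a system with independent interval coefficients as a finite union of polyhedra. Hlad\'ik \cite{Hl} studies solvability for all coefficient values, and Popova \cite{Po} treats parameter dependencies whose solution sets have linear boundaries. In two-stage optimization, Qi and Yang \cite{QY} observe that random recourse creates nonlinear pieces, and they single out a class in which a change of variables removes it. A recent classification for fixed recourse concerns the exactness of affine rules \cite{Aff}. We know of no earlier classification of polyhedral random recourse.

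The wild case draws on several known ideas. Nonlinear semialgebraic relations tend to define multiplication \cite{MPP} and to make constraint satisfaction hard for the theory of the reals \cite{MS}. A single nonconvex quadratic term makes a linear program NP-hard \cite{Ma,PV}. For particular blocks, our hardness statements are close to these results. What is new is that they hold for every block that is not tame. Our nonexistence proof extends Scheiderer's obstruction to semidefinite representations \cite{Sc}, in the form given by Fawzi \cite{Fa}. An extension is needed because copositive cones of order at least five have no semidefinite representation themselves \cite{BKT}.

Section~\ref{sec:model} introduces the model. Sections~\ref{sec:tame} and~\ref{sec:wild} treat tame and wild blocks, and Section~\ref{sec:nocop} proves the nonexistence of copositive reformulations. Section~\ref{sec:dro} covers budgets and distributional robustness, and Section~\ref{sec:end} concludes. Three auxiliary proofs are in the appendix.

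\subsection{Notation and terminology}

We write $[n]=\{1,\dots,n\}$, and $\e$ is the all-ones vector. For a cone $\K$, the copositive cone $\C(\K)$ consists of the symmetric matrices $B$ with $v^\top Bv\ge0$ for all $v\in\K$. Its dual, the completely positive cone $\C^*(\K)$, consists of the finite sums of matrices $vv^\top$ with $v\in\K$. A \emph{zero} of $B\in\C(\RR^n_+)$ is a nonzero $v\ge0$ with $v^\top Bv=0$. If $v$ is a zero with support $\sigma$, the first- and second-order optimality conditions give
\begin{equation}\label{eq:zero}
Bv\ge0\qquad\text{and}\qquad B_{\sigma\sigma}\succeq0.
\end{equation}

The class $\exists\RR$ consists of the problems that reduce in polynomial time to the solvability over $\RR$ of a system of polynomial equations and inequalities with integer coefficients. Their complements form $\forall\RR$. This class contains coNP and is believed to be larger.

We use three standard facts from real algebraic geometry \cite{BCR}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is analytic on a dense open subset. A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities.

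\section{Two-stage Problems with Random Recourse}\label{sec:model}

\subsection{The robust model}

A \emph{block} is a rational polytope $\U\subset\RR^{p\times q}$ with at least two points. An \emph{instance} with $m$ copies of $\U$ is a problem
\begin{equation}\label{eq:ro}
\min\{c^\top x:\ x\in\X\cap\F\},
\end{equation}
where $\X\subset\RR^{N_1}$ is a polytope given by inequalities. The \emph{feasible region} $\F$ consists of all $x\in\RR^{N_1}$ such that, for every scenario $M=(M_1,\dots,M_m)\in\U^m$, some $y\in\RR^{N_2}$ satisfies
\begin{equation}\label{eq:rec}
\Big(A+\sum_{b\in[m]}E_bM_bF_b\Big)(1,x,y)\ge0.
\end{equation}
Here $(1,x,y)$ is a column vector, and $A$, $E_b$ and $F_b$ are arbitrary matrices of matching dimensions. An equation is written as two inequalities, and a second-stage cost is moved into \eqref{eq:rec} with an epigraph variable. The instance has \emph{boxed recourse} if \eqref{eq:rec} includes finite bounds on $y$.

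The data are rational unless stated otherwise. In complexity statements the block is fixed and everything else is input. The \emph{feasibility problem} asks whether $\X\cap\F\ne\emptyset$. It includes the decision version of \eqref{eq:ro}, since a bound on $c^\top x$ can be placed in $\X$.

\begin{proposition}\label{prop:upper}
The feasibility problem belongs to $\forall\RR$. This remains true if $\U^m$ is replaced by a polytope of scenarios given by inequalities in the input.
\end{proposition}

\begin{proof}
The points of $\X$ that have a feasible recourse in one scenario form a compact convex set. By Helly's theorem, $\X\cap\F$ is empty if and only if some $N_1+1$ of these sets have empty intersection. By Farkas' lemma, this happens if and only if there are $N_1+1$ scenarios and multipliers certifying the infeasibility of the joint linear system. That is an existential sentence of polynomial length.
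\end{proof}

\subsection{Tame and wild blocks}

\begin{defi}
An edge $[M^0,M^1]$ of $\U$ is \emph{visible} if it equals $\arg\max_{M\in\U}\pi^\top Mu$ for some $\pi\in\RR^p$ and $u\in\RR^q$. The block is \emph{wild} if some visible edge has $\operatorname{rank}(M^1-M^0)\ge2$, and \emph{tame} otherwise. A segment counts as an edge of itself.
\end{defi}

The following algebraic observation will be useful. If $\operatorname{rank}H\ge2$, the polynomial $\pi^\top Hu$ is irreducible, because a factorization would have the form $(g^\top\pi)(k^\top u)$. Hence, if $H'$ is not a multiple of $H$,
\begin{equation}\label{eq:codim}
\{(\pi,u):\ \pi^\top Hu=\pi^\top H'u=0\}\ \text{ has codimension at least two.}
\end{equation}

We give four examples.
\begin{itemize}
\item Every block with $p=1$ or $q=1$ is tame.
\item A box of parameters, $\U=\{M^0+\sum_s\xi_sH_s:\xi\in[0,1]^S\}$, is tame if and only if every $H_s$ has rank at most one. Indeed, every edge is parallel to some $H_s$. If $\operatorname{rank}H_s\ge2$, then by \eqref{eq:codim} a generic point of the hypersurface $\pi^\top H_su=0$ exposes an edge parallel to $H_s$. The simplest wild block is $\{\xi I_2:\xi\in[0,1]\}$, in which one parameter multiplies two variables.
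\item The triangle $\{\operatorname{diag}(\xi_1,\xi_2):\xi\ge0,\ \xi_1+\xi_2\le1\}$ is wild, as $\pi=u=\e$ shows.
\item The convex hull of the eight $2\times2$ sign matrices of rank one is a cross-polytope with edges of rank two. On the other hand, $\max_M\pi^\top Mu=\|\pi\|_1\|u\|_1$, and the maximizers form an edge only if exactly one coordinate of $(\pi,u)$ vanishes. Such an edge has rank one, so this block is tame. Visibility therefore cannot be dropped from the definition.
\end{itemize}

The dichotomy concerns all instances over a block. Individual instances over a wild block can be easy.

\section{Exact Reformulations for Tame Blocks}\label{sec:tame}

A block affects $\F$ only through the cone
\[
\Gamma:=\{(\pi,M^\top\pi):\ \pi\in\RR^p,\ M\in\U\}.
\]

\begin{lemma}\label{lem:farkas}
We have $x\in\F$ if and only if $a^\top(1,x)\ge0$ for every solution of
\begin{equation}\label{eq:dual}
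\lambda\ge0,\qquad A^\top\lambda+\sum_{b\in[m]}F_b^\top z_b=(a,0),\qquad \pi_b=E_b^\top\lambda,\quad(\pi_b,z_b)\in\Gamma\quad\forall b\in[m].
\end{equation}
\end{lemma}

\begin{proof}
Apply Farkas' lemma to \eqref{eq:rec} in each scenario and set $z_b=M_b^\top\pi_b$. The matrices $M_b$ range over $\U$ independently.
\end{proof}

\begin{proposition}\label{prop:gamma}
If $\U$ is tame, then $\Gamma$ is a finite union of rational polyhedral cones.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be the set of nonzero differences of vertices of $\U$. For each rank-one matrix $gk^\top\in\mathcal H$, with $g$ and $k$ rational, cut $\RR^p$ by the hyperplane $g^\perp$ and $\RR^q$ by $k^\perp$. Let $P\subseteq\RR^p$ and $Q\subseteq\RR^q$ be open chambers of the two arrangements. We claim that a single vertex maximizes $\pi^\top Mu$ for all $(\pi,u)\in P\times Q$.

If $H\in\mathcal H$ and $\pi^\top Hu$ vanishes somewhere on $P\times Q$, then $\operatorname{rank}H\ge2$. Remove from $P\times Q$ the points at which two nonproportional members of $\mathcal H$ vanish. By \eqref{eq:codim}, we remove part of an algebraic set of codimension at least two from a convex open set. The remainder is therefore dense and connected.

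At a remaining point, all differences of maximizing vertices are proportional, so the maximizers form a vertex or an edge. An edge would be visible and of rank at least two, which tameness excludes. Thus the maximizer is unique. It is locally constant, and by connectedness it is one vertex $M_{PQ}$. By continuity, $M_{PQ}$ is a maximizer on all of $\operatorname{cl}P\times\operatorname{cl}Q$, which proves the claim.

By separation, $(\pi,z)\in\Gamma$ if and only if $z^\top u\le\max_{M\in\U}\pi^\top Mu$ for all $u$. For $\pi\in\operatorname{cl}P$, this says that $z-M_{PQ}^\top\pi$ lies in the polar cone of $Q$ for every chamber $Q$. These are finitely many homogeneous rational linear inequalities in $(\pi,z)$. Taking the union over $P$ completes the proof.
\end{proof}

Write $\Gamma=\bigcup_{j\in[J]}\{(\pi,z):G_j(\pi,z)\ge0\}$. The number $J$ and the matrices $G_j$ depend only on $\U$.

\begin{theorem}\label{thm:tame}
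Let $\U$ be a fixed tame block.
\begin{enumerate}
\item[(i)] The region $\F$ is a polyhedron, also for real data. Problem \eqref{eq:ro} is equivalent to a linear program whose size is $J^m$ times a polynomial in the input length. In particular, it is solvable in polynomial time for bounded $m$.
\item[(ii)] One can construct in polynomial time a fixed-recourse system with right-hand-side uncertainty in a cube, and a single copositive constraint over a polyhedral cone. Each is satisfied by $x\in\X$ if and only if $x\in\F$.
\item[(iii)] The feasibility problem is coNP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\sigma\in[J]^m$, replace $(\pi_b,z_b)\in\Gamma$ in \eqref{eq:dual} by $G_{\sigma_b}(\pi_b,z_b)\ge0$. Let $\F_\sigma$ be the set of $x$ for which $a^\top(1,x)\ge0$ on the resulting polyhedral cone. By Farkas' lemma, $\F_\sigma$ is a projection of a linear system of polynomial size. Lemma~\ref{lem:farkas} gives $\F=\bigcap_\sigma\F_\sigma$.

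(ii) System \eqref{eq:dual} is homogeneous, so we may impose $\lambda\le\e$. All variables then obey bounds of polynomial bit length, which we add. Replace the conditions $(\pi_b,z_b)\in\Gamma$ by
\[
\beta_{bj}\ge0,\qquad\sum_{j\in[J]}\beta_{bj}=1,\qquad G_j(\pi_b,z_b)\ge-R(1-\beta_{bj})\e,
\]
where $R$ makes the last inequality redundant when $\beta_{bj}=0$. This defines a nonempty polytope $\Pi$. We have $x\in\F$ if and only if $a^\top(1,x)\ge0$ at all points of $\Pi$ with binary $\beta$.

We now use a concave penalty as in \cite{Ra}. Let $\varphi(t)$ be either $t(1-t)$ or $\min\{t,1-t\}$, and consider the condition
\begin{equation}\label{eq:pen}
a^\top(1,x)+\rho\sum_{b,j}\varphi(\beta_{bj})\ge0\quad\text{on }\Pi.
\end{equation}
The left-hand side is concave on $\Pi$, so only the vertices matter. They have polynomial bit length. Hence a computable $\rho$ of polynomial bit length makes \eqref{eq:pen} hold at every vertex with nonbinary $\beta$, for all $x\in\X$. For this $\rho$ and $x\in\X$, condition \eqref{eq:pen} is equivalent to $x\in\F$.

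With the first choice of $\varphi$, homogenization turns \eqref{eq:pen} into the copositivity of a matrix, affine in $x$, over the cone generated by $\Pi\times\{1\}$. With the second choice, use
\[
\min\{t,1-t\}=\min_{\xi\in[0,1]}\ \xi t+(1-\xi)(1-t).
\]
Then \eqref{eq:pen} says that for every $\xi\in[0,1]^{mJ}$, a linear program over $\Pi$ has nonnegative value. Its objective is affine in $(x,\xi)$, so its dual is the required fixed-recourse system.

(iii) By Helly's theorem, infeasibility is certified by $N_1+1$ patterns $\sigma$ for which the sets $\X\cap\F_\sigma$ have empty intersection. Linear programming checks this certificate.

For hardness, choose a matrix entry that is not constant on $\U$. After rescaling, each copy supplies a right-hand-side parameter $\xi_i\in[-1,1]$. Given a graph and an integer $k$, impose $y_{ij}\ge\pm(\xi_i-\xi_j)$ for each edge, together with $\sum y_{ij}\le2k$. This system is solvable for all $\xi$ if and only if no cut has more than $k$ edges.
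\end{proof}

These reformulations do not amount to enumerating the vertices of $\U^m$. For the system $\xi y=x$, $|y|\le1$ with $\xi\in[-1,1]$, the two vertex scenarios allow all $|x|\le1$, whereas $\F=\{0\}$.

\section{Hardness and Universality for Wild Blocks}\label{sec:wild}

\subsection{Simulating multiplication}

We design hard instances through their duals. In the next lemma, $\Pi=\{w:Gw\ge g\}$ is a polytope whose description includes bounds on every coordinate. The vector $w$ contains subvectors $a\in\RR^{1+N_1}$ and $(\pi_b,z_b)\in\RR^p\times\RR^q$, $b\in[m]$. We set $\infty\cdot0=0$.

\begin{lemma}\label{lem:build}
Given $\Pi$ and $R\in(0,\infty]$, one can construct a system \eqref{eq:rec} in which $x$ has a feasible recourse in scenario $M$ if and only if
\begin{equation}\label{eq:build}
a^\top(1,x)+R\sum_{b\in[m]}\|z_b-M_b^\top\pi_b\|_1\ge0\qquad\forall w\in\Pi.
\end{equation}
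Each $M_b$ occurs in only one product $M_bu_b$, where $u_b$ is part of the recourse decision. For rational data the construction takes polynomial time. If in addition $R<\infty$ and $\Pi\neq\emptyset$, the recourse can be boxed without changing the conclusion for $x\in\X$ and $M\in\U^m$.
\end{lemma}

\begin{proof}
Minimizing the left-hand side of \eqref{eq:build} is a linear program. Its dual maximizes $g^\top\mu$ over $\mu\ge0$ and $\|u_b\|_\infty\le R$, subject to
\[
\mu^\top Gw=a^\top(1,x)+\sum_{b\in[m]}u_b^\top(z_b-M_b^\top\pi_b)\quad\text{identically in }w.
\]
Comparing coefficients gives linear equations in $(1,x,\mu,u_b,M_bu_b)$. The dual is feasible because of the bounds in $\Pi$. Strong duality therefore holds, with value $+\infty$ when the primal is infeasible. Take $y=(\mu,u)$ and add the constraint $g^\top\mu\ge0$.

If $R<\infty$ and $\Pi\ne\emptyset$, fix an optimal $u$ and choose a basic optimal $\mu$. The right-hand side of the equations for $\mu$ is uniformly bounded. Cramer's rule then gives a bound on $\mu$ of polynomial bit length.
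\end{proof}

The next lemma is the core of the dichotomy. We cannot restrict the scenario to one edge of $\U$. Visibility allows us to isolate the effect of that edge anyway.

\begin{lemma}\label{lem:gadget}
If $\U$ is wild, there are a rational $\kappa>0$ and a rational polytope $\Pi_0$ of points $(r,s,t,\pi,z)$, with $(r,s,t)\in[-1,1]^3$, such that:
\begin{enumerate}
\item[(a)] every triple $(r,s,rs)$ with $r,s\in[-1,1]$ extends to a point of $\Pi_0$ with $(\pi,z)\in\Gamma$;
\item[(b)] every point of $\Pi_0$ and every $M\in\U$ satisfy $t\le rs+\kappa\|z-M^\top\pi\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a visible edge whose direction $H=M^1-M^0$ has rank $k\ge2$, and let $\bar M$ be its midpoint. A pair $(\pi,u)$ exposes this edge if and only if
\begin{equation}\label{eq:expose}
\pi^\top Hu=0\qquad\text{and}\qquad\pi^\top(\bar M-V)u>0\ \text{ for all other vertices }V.
\end{equation}

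We first find a rational solution $(\pi^0,u^0)$ with $H^\top\pi^0\ne0$ and $Hu^0\ne0$. After rational changes of coordinates, the equation in \eqref{eq:expose} says that two subvectors of $\pi$ and $u$ in $\RR^k$ are orthogonal. Since $k\ge2$, every orthogonal pair is a limit of orthogonal pairs of nonzero rational vectors. The strict inequalities survive a small perturbation.

Choose rational $\pi^1$ and $u^1$ with $(\pi^1)^\top Hu^0=(\pi^0)^\top Hu^1=1$. By subtracting a multiple of $\pi^0$ from $\pi^1$, we also arrange $(\pi^1)^\top Hu^1=0$. For a rational $\omega>0$, set
\[
\pi(r)=\pi^0+\omega r\,\pi^1,\qquad u(r)=u^0-\omega r\,u^1.
\]
Then $\pi(r)^\top Hu(r)=0$ for all $r$. If $\omega$ is small, $(\pi(r),u(r))$ satisfies \eqref{eq:expose} for all $r\in[-1,1]$. Consequently,
\begin{equation}\label{eq:oneside}
\pi(r)^\top(M-\bar M)u(r)\le0\qquad\forall M\in\U,\ r\in[-1,1].
\end{equation}

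Define $\Pi_0$ by $(r,s,t)\in[-1,1]^3$, a sufficiently large box for $z$, and the linear equations
\[
\pi=\pi(r),\qquad(z-\bar M^\top\pi)^\top u^1=s/2,\qquad(z-\bar M^\top\pi)^\top u^0=\omega t/2.
\]
For (a), take $z=(\bar M+sH/2)^\top\pi(r)$. For (b), the equations and \eqref{eq:oneside} give
\[
\frac\omega2(t-rs)=(z-\bar M^\top\pi)^\top u(r)\le(z-M^\top\pi)^\top u(r)\le\|u(r)\|_\infty\|z-M^\top\pi\|_1.\qedhere
\]
\end{proof}

We call $\|z_b-M_b^\top\pi_b\|_1$ the \emph{residual} of copy $b$. If we attach one copy of $\Pi_0$ to $(r,s,t)$ and another to $(-r,s,-t)$, then $|t-rs|$ is at most $\kappa$ times the sum of their residuals. Both residuals can be made zero when $t=rs$. We call this pair of copies a \emph{product gadget}.

\begin{proposition}\label{prop:poly}
Let $\U$ be wild. Let $f(x,v)$ be a rational polynomial that is affine in $x$ and of degree at most six in $v\in\RR^n$. One can construct in polynomial time an instance with boxed recourse such that
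\[
\X\cap\F=\{x\in\X:\ f(x,v)\ge0\ \ \forall v\in[0,1]^n\}.
\]
\end{proposition}

\begin{proof}
Besides $v\in[0,1]^n$, introduce a variable $v_\alpha\in[0,1]$ for every monomial $v^\alpha$ of degree two to six. For lower degrees, let $v_\alpha=v^\alpha$. Factor each monomial of degree at least two as $v^\alpha=v_iv^{\alpha'}$, and attach a product gadget to $(v_i,v_{\alpha'},v_\alpha)$. Define $a$ by linear equations so that $a^\top(1,x)$ is $f(x,v)$ with each $v^\alpha$ replaced by $v_\alpha$. This gives a nonempty polytope $\Pi$.

By induction on the degree, $|v_\alpha-v^\alpha|$ is at most $\kappa$ times the sum of the residuals along the factorization of $v^\alpha$. Let $R$ be at least $\kappa$ times the $1$-norm of the coefficients of $f(x,\cdot)$ for all $x\in\X$. The left-hand side of \eqref{eq:build} is then at least $f(x,v)$. For every $v$, equality holds for some $w$ and $M$. Now apply Lemma~\ref{lem:build}.
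\end{proof}

\subsection{Complexity and universality}

We need two sources of hardness. The first is of a known type \cite{SS}, and we include a short proof of the version that we use.

\begin{lemma}\label{lem:quartic}
Deciding whether a rational polynomial of degree at most four is nonnegative on $[0,1]^n$ is $\forall\RR$-hard.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:quartic}.
\end{proof}

The second stores many bits in one number, following the idea of \cite{Ma,PV}.

\begin{lemma}\label{lem:chain}
Let $d\in[0,1]^n$ and $r_n=t_n=0$. For $i\in[n]$, let
\[
r_{i-1}=\frac{d_i+r_i}{4},\qquad t_{i-1}=\frac{d_i+2h_i+t_i}{16},\qquad\max\Big\{0,\ r_i-\frac{1-d_i}{3}\Big\}\le h_i\le1.
\]
Then $r_0\in[0,1/3]$ and $t_0-r_0^2\ge\frac13\sum_i16^{-i}d_i(1-d_i)$. If $d$ is binary, some feasible $h$ gives $t_0=r_0^2$.
\end{lemma}

\begin{proof}
By induction, every $r_i$ lies in $[0,1/3]$. Expanding the square gives
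\[
16(t_{i-1}-r_{i-1}^2)=(t_i-r_i^2)+d_i(1-d_i)+2(h_i-d_ir_i).
\]
Averaging the two lower bounds on $h_i$ with weights $1-d_i$ and $d_i$ yields $h_i-d_ir_i\ge-d_i(1-d_i)/3$. The inequality follows. For binary $d$, take $h_i=d_ir_i$.
\end{proof}

\begin{theorem}\label{thm:wild}
Let $\U$ be a fixed wild block.
\begin{enumerate}
\item[(i)] The feasibility problem is coNP-hard for $m=1$, even with boxed recourse.
\item[(ii)] The feasibility problem is $\forall\RR$-complete, even with boxed recourse.
\item[(iii)] Every closed convex semialgebraic subset of $\RR^{N_1}$ is the feasible region $\F$ of an instance with real data.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take a 3SAT formula in $n$ variables with three literals per clause. Represent the literals by $d_i$ and $1-d_i$, and require that those of each clause sum to at least one. Add the constraints of Lemma~\ref{lem:chain}, and attach one copy of $\Pi_0$ to $(r_0,r_0,t)$. Let $\X=[0,1]$, $a=(t_0-t-16^{-n}/20,\ 0)$ and $R=\kappa$. The resulting polytope is nonempty, since $d=\e/2$ is allowed. Apply Lemma~\ref{lem:build}.

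A satisfying assignment gives a point with $t=t_0=r_0^2$ and zero residual in some scenario. This point violates \eqref{eq:build} for every $x$.

Suppose that the formula is unsatisfiable. Every feasible $d$ then has a coordinate in $[1/3,2/3]$, since otherwise rounding would satisfy all clauses. Hence, for all $w$ and $M$,
\[
t_0-t+\kappa\|z-M^\top\pi\|_1\ge t_0-r_0^2\ge\tfrac2{27}\,16^{-n}>\tfrac1{20}\,16^{-n}.
\]
Thus \eqref{eq:build} holds, and every $x\in\X$ is feasible.

(ii) Combine Proposition~\ref{prop:upper}, Proposition~\ref{prop:poly} and Lemma~\ref{lem:quartic}.

(iii) Let $C$ be the given set, and define
\[
\mathcal A=\{a:\ \|a\|_\infty\le1,\ \ a^\top(1,x)\ge0\ \ \forall x\in C\}.
\]
By separation, $C=\{x:a^\top(1,x)\ge0\ \forall a\in\mathcal A\}$. The set $\mathcal A$ is compact and semialgebraic, so $\mathcal A=\bigcup_i\bigcap_j\{f_{ij}\ge0\}$ for finitely many polynomials $f_{ij}$. It is therefore the projection of the bounded system
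\[
\|a\|_\infty\le1,\qquad\beta_i=\beta_i^2,\qquad\sum_i\beta_i=1,\qquad\beta_if_{ij}(a)\ge0.
\]
All monomials in this system take values in $[-1,1]$. Replace them by new variables linked through product gadgets, and apply Lemma~\ref{lem:build} with $R=\infty$. The vectors $a$ that occur with zero residuals in some scenario are exactly those of $\mathcal A$. Hence $\F=C$.
\end{proof}

Every feasible region is closed, convex and semialgebraic, so part (iii) describes the feasible regions completely.

\section{Nonexistence of Copositive Reformulations}\label{sec:nocop}

\begin{defi}
A set is \emph{representable} if it is a linear image of the solution set of finitely many constraints $A_k(w)\in\mathcal D_k$. Here each $A_k$ is an affine map with real coefficients, and each $\mathcal D_k$ is $\C(\K_k)$ or $\C^*(\K_k)$ for a polyhedral cone $\K_k$.
\end{defi}

Linear inequalities ($\K=\RR_+$) and semidefinite constraints ($\K=\RR^n$) are special cases. Second-order cone constraints are therefore covered too, as are the programs of \cite{FH} for polyhedral supports. Some restriction on the cones is necessary, since sufficiently general cones can express all bounded quadratically constrained problems \cite{BD}.

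We make no constraint qualification. The next lemma shows that none is needed.

\begin{lemma}\label{lem:reg}
Every nonempty representable set has a representation with the following property. Each affine function of $w$ that is nonnegative on the solution set equals $\sum_k\langle B_k,A_k(w)\rangle$, identically in $w$, for some $B_k\in\mathcal D_k^*$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

\begin{lemma}\label{lem:closure}
The closure of a representable set is representable.
\end{lemma}

\begin{proof}
Let $C$ be nonempty and representable, and put $C^\flat=\{a:a^\top(1,x)\ge0\ \forall x\in C\}$. Lemma~\ref{lem:reg} describes $C^\flat$ by linear equations in $a$ and matrices $B_k\in\mathcal D_k^*$. Hence $C^\flat$ is representable, and so is $(C^\flat)^\flat$. By separation, $\operatorname{cl}C=\{x:(0,1,x)\in(C^\flat)^\flat\}$.
\end{proof}

\begin{theorem}\label{thm:nocop}
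For every wild block there is a rational instance with boxed recourse for which $\X\cap\F$ is not the closure of a representable set.
\end{theorem}

\begin{proof}
The Motzkin form
\[
f_{\rm M}(v)=v_1^4v_2^2+v_1^2v_2^4+v_3^6-3v_1^2v_2^2v_3^2
\]
is nonnegative but is not a sum of squares of polynomials. Let $f(x,\cdot)$ be the polynomial of degree at most six in three variables with coefficient vector $x\in\RR^{84}$. For $s\in(0,1)^3$, let $x(s)$ be the coefficient vector of $f_{\rm M}(\cdot-s)$. Choose a box $\X$ containing all $x(s)$. Proposition~\ref{prop:poly} gives an instance with
\[
C:=\X\cap\F=\{x\in\X:\ f(x,t)\ge0\ \ \forall t\in[0,1]^3\}.
\]
By Lemma~\ref{lem:closure}, it suffices to show that $C$ is not representable.

Suppose that it is, and take a representation as in Lemma~\ref{lem:reg}. Each $x(s)$ lies in $C$ and lifts to a solution $w(s)$. For each $t\in(0,1)^3$, the function $x\mapsto f(x,t)$ is nonnegative on $C$ and has multipliers $B_k(t)$. As in \cite{GPT}, we obtain the factorization
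\[
f_{\rm M}(t-s)=\sum_k\big\langle B_k(t),A_k(w(s))\big\rangle\qquad\forall s,t\in(0,1)^3.
\]
In each term, one matrix is copositive and the other is completely positive. By Carath\'eodory's theorem, the latter is a sum of a bounded number of rank-one matrices. Express the corresponding vectors through the generators of $\K_k$. Then $f_{\rm M}(t-s)$ becomes a finite sum of terms of the two forms
\begin{equation}\label{eq:terms}
v(s)^\top B(t)\,v(s)\qquad\text{and}\qquad v(t)^\top B(s)\,v(t).
\end{equation}
In each term, $v(\cdot)\ge0$ and $B(\cdot)$ is copositive over the nonnegative orthant. All these maps can be chosen semialgebraic.

The terms are nonnegative, and their sum vanishes for $s=t$. Hence $v(t)^\top B(t)v(t)=0$ for every term and every $t$. Pass to an open ball $O\subset(0,1)^3$ on which each map $v$ is analytic and has constant support $\sigma$. Discard the terms with $\sigma=\emptyset$. By \eqref{eq:zero}, $B_{\sigma\sigma}(t)\succeq0$ for all $t\in O$. Its square root is a semialgebraic function of $t$, so we may shrink $O$ until all these square roots are analytic.

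For $s,t\in O$, the terms \eqref{eq:terms} now equal
\[
\|B_{\sigma\sigma}(t)^{1/2}v_\sigma(s)\|_2^2\qquad\text{and}\qquad\|B_{\sigma\sigma}(s)^{1/2}v_\sigma(t)\|_2^2.
\]
Fix $s\in O$. It follows that $f_{\rm M}$ is a sum of squares of analytic functions near the origin. The squares of their lowest-order Taylor terms cannot cancel, so these terms write $f_{\rm M}$ as a sum of squares of cubic forms. This is a contradiction.
\end{proof}

\section{Budgets and Distributional Robustness}\label{sec:dro}

\subsection{Budgeted uncertainty}

The scalar block $[0,1]$ is tame. We now couple its copies through the budget set
\[
\Xi_m=\{\xi\in[0,1]^m:\ \e^\top\xi\le m/2\}.
\]
The previous theorems do not apply, since there is only one budget constraint rather than many independent wild blocks. We use the identity
\begin{equation}\label{eq:ratio}
\frac{t-1}{r-1}+\frac{t-1}{r+1}+\frac{t-1}{t-r}-\frac{t-1}{t+r}-\frac{2(t+1)}{r}
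=\frac{2(t+1)(t-r^2)^2}{r(r^2-1)(t^2-r^2)},
\end{equation}
which is verified by clearing denominators. For $(r,t)\in[2,3]\times[4,9]$, each of the five ratios on the left has a positive denominator and lies in $[-10,10]$. The right-hand side is nonnegative there and vanishes exactly when $t=r^2$.

\begin{theorem}\label{thm:budget}
Let $p=q=1$, and let the scenarios in \eqref{eq:rec} range over $\Xi_m$. Then the feasibility problem is $\forall\RR$-complete, and every closed convex semialgebraic set is the feasible region of an instance with real data. For some rational instance, $\X\cap\F$ is not the closure of a representable set. These statements hold even if each parameter occurs in only one product with a recourse variable.
\end{theorem}

\begin{proof}
Consider a system of linear constraints and product equations in bounded variables. By polarization and affine rescaling, we may assume that its only nonlinear constraints are $t_i=r_i^2$ with $(r_i,t_i)\in[2,3]\times[4,9]$, for $i\in[k]$.

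Each such constraint contributes the five signed ratios in \eqref{eq:ratio}. Index these $m=5k$ ratios by $b$, and write them as $n_b/\pi_b$ with $n_b$ and $\pi_b>0$ affine. Set $z_b=\pi_b/2+n_b/20$. Let $\Pi$ be the polytope defined by these equations and the linear constraints of the system.

For $w\in\Pi$, the equations $z_b=\xi_b\pi_b$ determine a point $\xi\in[0,1]^m$, and
\[
\e^\top\xi=\frac m2+\frac1{20}\sum_{b\in[m]}\frac{n_b}{\pi_b}.
\]
By \eqref{eq:ratio}, this point lies in $\Xi_m$ if and only if $t_i=r_i^2$ for all $i$. Thus $w$ has zero residuals in some scenario if and only if it solves the original system. Lemma~\ref{lem:build} treats one scenario at a time, so we can apply it with $R=\infty$. We obtain an instance in which $x\in\F$ if and only if $a^\top(1,x)\ge0$ for every solution of the original system.

Apply this construction to the polynomial systems in the proofs of Proposition~\ref{prop:poly} and Theorem~\ref{thm:wild}(iii). The claims then follow from Proposition~\ref{prop:upper}, Lemma~\ref{lem:quartic} and the proof of Theorem~\ref{thm:nocop}.
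\end{proof}

\subsection{Distributionally robust model}

We turn to the model of \cite{FH}. The parameter $\xi$ ranges over a polytope $\Xi\subset\RR^S\times\{1\}$. The problem is to minimize
\begin{equation}\label{eq:dro}
\Phi(x)=c^\top x+\sup_{\PP\in\mathcal P}\PP\text{-CVaR}_\delta[Z(x,\xi)]
\end{equation}
over the polytope $\X$, where $\delta\in(0,1]$ and
\[
Z(x,\xi)=\inf\{(D\xi)^\top y:\ (W_\ell\xi)^\top y\ge T_\ell(x)^\top\xi\ \ \forall\ell\in[L]\}.
\]
The maps $T_\ell$ are affine. The support is divided into polyhedral cells $\Xi_1,\dots,\Xi_K$, each containing a sample. Cell $k$ has empirical probability $\hat p_k$ and empirical second-moment matrix $\hat\Omega_k$. The ambiguity set $\mathcal P$ consists of the mixtures $\sum_kp_k\PP_k$ in which $p$ lies in a $\chi^2$-ball $\Delta$ around $\hat p$, and each $\PP_k$ is supported on $\Xi_k$ with $\|\EE_{\PP_k}[\xi\xi^\top]-\hat\Omega_k\|_F\le\epsilon_k$. We take all $\epsilon_k>0$.

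\begin{assume}\label{ass}
A bound $R$ is given such that, for all $x\in\X$ and $\xi\in\Xi$, the recourse problem has optimal primal and dual solutions of $\infty$-norm at most $R$.
\end{assume}

\begin{theorem}\label{thm:dro}
The following statements hold even for problems \eqref{eq:dro} that have a box as support, satisfy Assumption~\ref{ass}, and have complete recourse in the sense that one vector $y$ satisfies $(W_\ell\xi)^\top y>0$ for all $\ell$ and all $\xi\in\Xi$.
\begin{enumerate}
\item[(i)] Deciding whether $\Phi(x)\le0$ for some $x\in\X$ is $\forall\RR$-hard. It is coNP-hard for $S=1$.
\item[(ii)] For some instance, no representable set $\mathcal T$ satisfies $\Phi(x)=\inf\{\theta:(x,\theta)\in\mathcal T\}$ for all $x\in\X$.
\end{enumerate}
The constructions work for every choice of the samples, the cells, the positive radii and $\delta$.
\end{theorem}

\begin{proof}
Take a boxed instance from Theorem~\ref{thm:wild} or Theorem~\ref{thm:nocop} for the block $\{\xi I_2:\xi\in[0,1]\}$, so that $S=m$. Add $y_0\e$ to the left-hand side of \eqref{eq:rec}. Let $c=0$, and let $Z(x,\xi)$ be the least $y_0\ge0$ for which the system is solvable.

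The vector $(y_0,y)=(1,0)$ shows complete recourse. The dual multipliers are nonnegative and sum to one. The choice $y=0$ bounds the optimal $y_0$, and the relaxed box constraints then bound $y$. Thus Assumption~\ref{ass} holds.

We have $Z\ge0$, and $Z(x,\cdot)$ vanishes identically if and only if $x\in\F$. Since the radii are positive, every point of $\Xi$ is an atom of some distribution in $\mathcal P$. Hence $\{x\in\X:\Phi(x)\le0\}=\X\cap\F$, and (i) follows from Theorem~\ref{thm:wild}.

For (ii), the bound on the multipliers makes $Z$ uniformly Lipschitz in $x$, so $\Phi$ is continuous. Suppose that $\mathcal T$ exists. Intersect it with $\X\times\RR$, add the upward ray and take the closure. The result is the epigraph of $\Phi$ over $\X$, which is representable by Lemma~\ref{lem:closure}. Its slice at $\theta=0$ is $\X\cap\F$, contradicting Theorem~\ref{thm:nocop}.
\end{proof}

\subsection{Copositive approximations without decision rules}

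By Theorem~\ref{thm:dro}, a general copositive scheme for \eqref{eq:dro} over polyhedral cones must approximate. The error can nevertheless be made exponentially small at polynomial size. The construction combines the binary expansion of bilinear terms \cite{GACD} with the copositive treatment of binary variables \cite{Bu}.

\begin{theorem}\label{thm:approx}
Let problem \eqref{eq:dro} have rational data and satisfy Assumption~\ref{ass}, and let $\eta\in(0,1)$. In time polynomial in the input length (including $R$) and in $\log(1/\eta)$, one can construct a copositive program over polyhedral cones with two properties. The objective value of every feasible solution is at least $\Phi(x)$ for its first-stage decision $x$. The optimal value is at most $\min_{x\in\X}\Phi(x)+\eta$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

This is a statement about the size of the program. By Theorem~\ref{thm:tame}(iii), worst-case hardness is present even without random recourse.

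\section{Conclusion}\label{sec:end}

For two-stage robust linear problems assembled from a fixed polyhedral block, random recourse has two possible behaviors. If all visible edges have rank one, it can be converted exactly into fixed recourse. Otherwise it has the full complexity of the universal theory of the reals, and no copositive program over polyhedral cones captures it in general. A single budget constraint is enough to produce the second behavior. In the distributionally robust model, some approximation is therefore unavoidable within this class of programs. With bounded optimal recourse solutions, however, the approximation need not restrict the policy.

Two questions remain. First, our classification covers polytopes and the robust objective. We have not classified curved blocks such as ellipsoids, and we do not claim that tame blocks remain easy under a worst-case expectation. Second, the programs of Theorems~\ref{thm:tame} and~\ref{thm:approx} admit the usual semidefinite inner approximations. We have not tested these, and it would be useful to compare them with approximations based on decision rules.

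\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:quartic}}\label{app:quartic}

\begin{proof}
It is $\exists\RR$-complete to decide whether equations of the forms $v_i=1$, $v_i+v_j=v_l$ and $v_iv_j=1$ have a common solution in $[1/2,2]^n$ \cite{AAM}. Let $g$ be the sum of the squared residuals of such a system. A nonzero minimum of an integer polynomial of fixed degree on a rational box has absolute value at least $2^{-2^k}$, where $k$ is an explicit polynomial in the encoding length \cite{JPT}. Fix such a $k$ for $g$.

With $t_0=1/4$, define
\[
f(v,t)=g(v)+\sum_{i\in[k]}(t_i-t_{i-1}^2)^2-\tfrac14t_k^2\qquad\text{on }[1/2,2]^n\times[0,1/4]^k.
\]
If $g(v)=0$, the choice $t_i=t_{i-1}^2$ gives $f<0$.

Conversely, suppose that $f(v,t)<0$. Then $g(v)<t_k^2/4$ and $|t_i-t_{i-1}^2|<t_k/2$ for all $i$. If $t_k\le t_i$, it follows that $t_i<2t_{i-1}^2\le t_{i-1}$. Backward induction from $i=k$ therefore gives $2t_i<(2t_{i-1})^2$ for all $i$. Thus $2t_k<2^{-2^k}$ and $g(v)<2^{-2^k}$, so the minimum of $g$ is zero.

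Hence $f$ is nonnegative if and only if the system has no solution. An affine change of variables maps the box to the unit cube.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

\begin{proof}
We use conic duality in the following form, a consequence of the relative interior calculus in \cite{Ro}. Suppose that a conic program is bounded and has a feasible point at which every nonpolyhedral constraint takes a value in the relative interior of its cone. Then the dual optimum is attained and there is no duality gap.

We modify the representation until such a point exists. Adding the trivial constraint $1\ge0$ then yields the lemma. By averaging solutions, it is enough to find a suitable solution for each nonlinear constraint separately.

\emph{Completely positive constraints.} Suppose that no solution places $A(w)$ in the relative interior of $\C^*(\K)$. A supporting hyperplane gives a matrix $B\in\C(\K)$, whose quadratic form does not vanish identically on $\K$, such that $\langle B,A(w)\rangle=0$ for all solutions $w$.

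If this form vanishes at a relative interior point of a face of $\K$, then it is positive semidefinite on the span of that face. Its zero set in the face is then the intersection of the face with a subspace. Hence $\{v\in\K:v^\top Bv=0\}$ is a finite union of polyhedral cones $\K^i$, each of smaller dimension than $\K$. Replace the constraint by
\[
A(w)=\sum_iX_i,\qquad X_i\in\C^*(\K^i).
\]
This does not change the feasible values of $w$. Since the dimensions decrease, the process ends after finitely many replacements.

\emph{Copositive constraints.} Here we use a regularization by common zeros, in the spirit of \cite{KT}. After passing to generators of $\K$, the constraint has the form $A(w)\in\C(\RR^n_+)$. Let $w^\circ$ be a relative interior point of the solution set. If $\tau$ is a zero of $A(w^\circ)$, the affine function $\tau^\top A(w)\tau$ is nonnegative on the solution set and vanishes at $w^\circ$. It therefore vanishes at all solutions, and \eqref{eq:zero} gives $A(w)\tau\ge0$ there.

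Choose one zero $\tau$ of $A(w^\circ)$ for each support that occurs. Replace the constraint by the linear inequalities $A(w)\tau\ge0$ for the chosen zeros, together with
\[
A(w)_{\sigma\sigma}\in\C(\RR^\sigma_+)\quad\text{for all }\sigma\text{ that contain none of their supports.}
\]
All solutions satisfy the new constraints. Each matrix $A(w^\circ)_{\sigma\sigma}$ has no zero, so it lies in the interior of its cone.

It remains to show that the new constraints imply the old one. Take $v\ge0$. As long as its support contains the support of a chosen zero, subtract the largest multiple of that zero which keeps the vector nonnegative. The support shrinks at each step. We end with $v=v'+v''$, where $v'\ge0$ is supported on one of the sets $\sigma$ and $v''$ is a nonnegative combination of chosen zeros. Then
\[
v^\top A(w)v=v'^\top A(w)v'+(2v'+v'')^\top A(w)v''\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

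\begin{proof}
Assumption~\ref{ass} and linear programming duality give
\begin{equation}\label{eq:Z}
Z(x,\xi)=\max_{\lambda\in[0,R]^L}\ \sum_{\ell\in[L]}\lambda_\ell T_\ell(x)^\top\xi-R\Big\|D\xi-\sum_{\ell\in[L]}\lambda_\ell W_\ell\xi\Big\|_1.
\end{equation}
Indeed, the expression being maximized is the minimum of the Lagrangian over $\|y\|_\infty\le R$. In particular, $Z$ is continuous.

Write the worst-case CVaR as an infimum over $\theta$, as in \cite[Proposition~1]{FH}. Then dualize the moment constraint of each cell by Sion's minimax theorem, using the weak compactness of the probability measures on $\Xi_k$. We find that $\Phi(x)$ is the infimum of
\begin{equation}\label{eq:obj}
c^\top x+\theta+\frac1\delta\max_{p\in\Delta}\sum_{k\in[K]}p_k\big(\alpha_k+\tr(Q_k\hat\Omega_k)+\epsilon_k\|Q_k\|_F\big)
\end{equation}
over $\theta$, $\alpha_k$ and symmetric $Q_k$, subject to
\begin{equation}\label{eq:semi}
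\alpha_k+\xi^\top Q_k\xi\ge0,\qquad\alpha_k+\xi^\top Q_k\xi\ge Z(x,\xi)-\theta\qquad\forall\xi\in\Xi_k,\ k\in[K].
\end{equation}
The objective \eqref{eq:obj} has a second-order cone formulation of polynomial size \cite[Proposition~3]{FH}. The first constraint in \eqref{eq:semi} is copositive over a polyhedral cone. We approximate the second one.

In \eqref{eq:Z}, restrict the multipliers to $\lambda_\ell=R\sum_{i\in[n]}2^{-i}\beta_{\ell i}$ with binary $\beta$. The maximand is Lipschitz in $\lambda$, with a constant of polynomial bit length. Hence the restriction loses at most $\delta\eta/2$ for some $n$ that is polynomial in the input length and in $\log(1/\eta)$.

Let $\bar\xi$ bound $\|\xi\|_\infty$ on $\Xi$. Replace each product $\beta_{\ell i}\xi$ by a vector $\zeta_{\ell i}$ with
\[
\|\zeta_{\ell i}\|_\infty\le\bar\xi\beta_{\ell i},\qquad\|\zeta_{\ell i}-\xi\|_\infty\le\bar\xi(1-\beta_{\ell i}).
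\]
These constraints are exact for binary $\beta$. Express the $1$-norm through bounded epigraph variables, and relax $\beta$ to the unit cube. We obtain a polytope $\Pi_k$ of points $w$, which include $\xi\in\Xi_k$ and $\beta$, and a function $\psi(x,w)$ that is affine in each argument. For given $\xi$, the maximum of $\psi$ over the points with binary $\beta$ lies in $[Z(x,\xi)-\delta\eta/2,\ Z(x,\xi)]$.

With a new variable $\rho\ge0$, replace the second constraint in \eqref{eq:semi} by
\begin{equation}\label{eq:final}
\alpha_k+\xi^\top Q_k\xi+\theta-\psi(x,w)-\frac{\delta\eta}2+\rho\sum_{\ell,i}\beta_{\ell i}(1-\beta_{\ell i})\ge0\qquad\forall w\in\Pi_k.
\end{equation}
The left-hand side is quadratic in $w$ and affine in the decision variables. Thus \eqref{eq:final} is a copositive constraint over the cone generated by $\Pi_k\times\{1\}$. Its restriction to binary $\beta$ implies the constraint that it replaces, so the program is conservative.

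Conversely, take any solution of \eqref{eq:semi} and increase every $\alpha_k$ by $\delta\eta$. This raises \eqref{eq:obj} by $\eta$. Without its penalty term, the left-hand side of \eqref{eq:final} is now at least $\delta\eta/2$ at all points with binary $\beta$. It is therefore positive on a neighborhood of these points. On the compact remainder of $\Pi_k$, the sum $\sum_{\ell,i}\beta_{\ell i}(1-\beta_{\ell i})$ is bounded away from zero. Hence \eqref{eq:final} holds for large $\rho$, which proves the bound on the optimal value.
\end{proof}

\end{document}
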